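# The value of a normal start in high dimensions, for densities with independent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hjort–Glad density estimator multiplies a fitted normal density by a kernel estimate of a correction factor. We ask how many observations this saves as the dimension $d$ grows. The data are taken to be an unknown affine image of $d$ independent variables with a common density $g$, which is positive and smooth and has slightly more than four moments. In approximate mean integrated squared error, the normal start beats the kernel estimator for every such $g$ in all large dimensions. For exact expected total variation error we find the $d$th root of the required sample size to first order. Here the estimator is normalised, its weights are capped and its bandwidth is bounded, while the kernel estimator may use any bandwidth. If $g$ is log-concave or symmetric unimodal, the maximum likelihood start saves an exponential factor whenever the kurtosis is at most 5. For symmetric unimodal $g$ this limit is sharp. A normal start scaled by the fourth moment saves an exponential factor throughout both classes.

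**Key words:** *Chernoff–Savage inequality, correction factor, curse of dimensionality, kurtosis, relative efficiency, total variation*

## 1. Introduction and summary

Let $X_1,\ldots,X_n$ be a sample from a density $f$ on $\mathbb R^d$. Hjort & Glad (1995) proposed the estimator

$$\frac1n\sum_{i=1}^nK_h(X_i-x)\frac{f(x,\hat\theta)}{f(X_i,\hat\theta)},\tag{1.1}$$

where $f(x,\hat\theta)$ is a fitted parametric start. A flat start gives the ordinary kernel estimator. On the line the normal start won for 12 of their 15 test densities, often narrowly, and they speculated that it would be especially useful in higher dimensions.

We turn this speculation into a question of relative efficiency. *How many more observations does the kernel estimator need when $d$ is large, and is there a broad class of densities, not necessarily close to the normal, on which the normal start always wins?* The model for such a statement is the theorem of Chernoff & Savage (1958) on normal scores tests.

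Our test-bed, set out in Section 2, consists of affine images of $d$ independent copies of a smooth density $g$. Section 3 uses Hjort and Glad's own criterion and shows that the losses seen on the line disappear: every $g$ is a win once $d$ is large.

That criterion lets $n$ grow before $d$ does. In Section 4 they grow together and the error is total variation. Let $N_t$ be the sample size needed for a given accuracy when the start has $1/t$ times the sample covariance matrix, so that $t=0$ is the kernel estimator. For a stabilised form of (1.1), with bounded bandwidth when $t>0$, we prove that

$$(N_0/N_t)^{1/d}\to(J_0/J_t)^{1/4}.$$

Here $J_t$ is an explicit functional of $g$, and the limit does not depend on the accuracy. Section 5 gives an identity for $J_0-J_t$. It yields the kurtosis limit 5 for the maximum likelihood start, and a choice of $t$ that wins for all log-concave and all symmetric unimodal $g$ in the test-bed. For logistic components the saving is a factor $1.59^d$, approximately and to first order in the exponent. Section 6 discusses the assumptions, and two lemmas are proved in the Appendix.

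Comparisons of (1.1) with its relatives can be found in Hjort & Jones (1996), Jones, Signorini & Hjort (1999) and Naito (2004). They keep $d$ fixed, and we know of no earlier efficiency bound for the normal start over a nonparametric shape class. For the kernel estimator, Scott & Wand (1991) studied sample sizes in moderate dimensions and McDonald (2017) obtained minimax rates with growing $d$. The closest work is Biroli & Mézard (2024), who keep $h$ and $d^{-1}\log n$ fixed and find sharp transitions in the behaviour of the kernel estimator. Our threshold for $n$ is a small-bandwidth relative of their glass transition, and its proof uses the covering argument of Wyner (1975) and Han & Verdú (1993). The functional $J_0$ is the second order Fisher information of Lions & Toscani (1995) and Bobkov (2024).

## 2. The test-bed and the estimator

**2A. The densities.** Let $X_i=\mu+\Gamma Z_i$, with $\mu$ and the nonsingular matrix $\Gamma$ unknown. The coordinates of $Z_i$ are independent copies of a variable $Y$ whose density $g$ does not depend on $d$. Write $\psi=-g'/g$. We assume throughout that

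- $g$ is positive and twice continuously differentiable, with mean 0 and variance 1;
- $E\psi(Y)^4$, $E\psi'(Y)^2$ and $E|Y|^{4+\eta}$ are finite, for some $0<\eta\le4$.

Then $g'$ and $g''$ are integrable, $g$ is bounded, and the entropy $H=-E\log g(Y)$ is finite. Let $\beta=EY^4$ be the kurtosis and put $v=\operatorname{Var}Y^2=\beta-1$.

The estimators make no use of the independence, and they are affine equivariant. We may therefore take $X_i=Z_i$ and $f(x)=\prod_jg(x_j)$.

**2B. The estimator.** Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance matrix, with divisor $n\ge2d\ge4$, and put $r_i^2=(X_i-\hat\mu)'\hat\Sigma^{-1}(X_i-\hat\mu)$. Use the kernel $\mathcal N(0,h^2\hat\Sigma)$ and the start $\mathcal N(\hat\mu,\hat\Sigma/t)$, and write

$$a=(1+th^2)^{-1},\qquad s^2=ah^2,\qquad\lambda=\tfrac12t^2s^2 .$$

Completing the square shows that (1.1) is proportional to a mixture of the densities $\mathcal N(\hat\mu+a(X_i-\hat\mu),s^2\hat\Sigma)$, with weights $\exp(\lambda r_i^2)$.

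Hjort and Glad recommend bounding the influence of remote observations (their Remark 1), and they note that (1.1) does not have mass one (their Remark 8C). We deal with both points by defining

$$\hat f_t=\frac{\sum_iW_i\,\mathcal N(\hat\mu+a(X_i-\hat\mu),s^2\hat\Sigma)}{\sum_iW_i},\qquad W_i=\exp\bigl\{\lambda\min(r_i^2,\,d+\sqrt{d\log d})\bigr\}.\tag{2.1}$$

For $t>0$ we *admit* bandwidths with $dh^4\le\sqrt{\log d}$. In this range the cap affects a vanishing share of the weight. For the kernel estimator $\hat f_0$ every bandwidth is admitted.

The maximum likelihood start has $t=1$. We also consider the *fourth moment start*, which uses

$$\hat t=\Bigl\{\frac1{2dn}\sum_{i=1}^n(r_i^2-d)^2\Bigr\}^{-1/2}.\tag{2.2}$$

This is a function of Mardia's (1970) kurtosis statistic. It estimates $t^*=(2/v)^{1/2}$, which equals 1 for normal data.

## 3. Comparison in approximate mise

For fixed $d$, Hjort & Glad (1995, Section 7) compare (1.1), with the maximum likelihood start, to the kernel estimator through the approximate mise $(4\pi)^{-d/2}(nh^d)^{-1}+\frac14h^4R$. With $f_0$ the standard normal density, the two roughness values are

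$$R_{\rm trad}=\int(\nabla^2f)^2\,dx,\qquad R_{\rm new}=\int\{f_0\nabla^2(f/f_0)\}^2\,dx .$$

With optimal bandwidths, the kernel estimator needs $(R_{\rm trad}/R_{\rm new})^{d/4}$ times as many observations to reach the same value.

**Proposition 1.** *For every $g$ as in 2A,*

$$\lim_{d\to\infty}\frac{R_{\rm new}}{R_{\rm trad}}=(1-\rho)^2<1,\qquad\text{where}\quad 0<\rho=\frac{\int y^2g^2\,dy}{\int(g')^2\,dy}<1.85 .$$

*Proof.* Put $Q=\int(g')^2$ and $Tg=g''+2yg'+(y^2+1)g$. Then $f_0\nabla^2(f/f_0)=\sum_j(Tg)(x_j)\prod_{k\ne j}g(x_k)$, so

$$R_{\rm new}=d\,\|Tg\|_2^2\|g\|_2^{2d-2}+d(d-1)\Bigl(\int g\,Tg\Bigr)^2\|g\|_2^{2d-4}.$$

The same formula with $g''$ in place of $Tg$ gives $R_{\rm trad}$. Since $\int gg''=-Q$ and $\int g\,Tg=-(1-\rho)Q$, the ratio tends to $(1-\rho)^2$. It remains to bound $\rho$.

Let $m=\max g$, $k=Q/m$ and $\Psi(u)=\int_0^u\{p(m-p)\}^{1/2}dp$. Integration by parts gives $\int\Psi(g)=-\int y\{g(m-g)\}^{1/2}g'$. By Cauchy–Schwarz and $\int y^2g=1$,

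$$\Bigl\{m^{-1}\int\Psi(g)\Bigr\}^2\le m^{-2}Q\,(m-\rho Q)=k(1-\rho k).\tag{3.1}$$

We bound the left side from below. The function $\Psi(u)/(m^{1/2}u^{3/2})=\int_0^1\{p(1-pu/m)\}^{1/2}dp$ is concave on $[0,m]$, with end values $2/3$ and $\pi/8$. Hence

$$\int\Psi(g)\ge m^{1/2}\Bigl\{\frac\pi8\int g^{3/2}+\Bigl(\frac23-\frac\pi8\Bigr)\int g^{3/2}(1-g/m)\Bigr\}.$$

For the first integral use $g^{3/2}\ge\frac32ug-\frac12u^3$ with $u=0.6(1-y^2/7)_+$. This gives

$$\int g^{3/2}\ge\tfrac97(0.6)-\tfrac{16}{35}\sqrt7\,(0.6)^3>0.51 .$$

For the second, note that $g$ passes every level in $(0,m)$ at least twice. With $B(\frac74,\frac32)=0.3195\ldots$ denoting the beta integral,

$$Q\int g^{3/2}(1-g/m)\ge\Bigl\{\int g^{3/4}(1-g/m)^{1/2}|g'|\Bigr\}^2\ge4B(\tfrac74,\tfrac32)^2m^{7/2}>0.408\,m^{7/2}.$$

Combining these, and using the inequality of arithmetic and geometric means for five terms,

$$m^{-1}\int\Psi(g)\ge0.2\,m^{-1/2}+0.11\,m^2/k\ge5(0.05^4\cdot0.11/k)^{1/5}>0.29\,k^{-1/5}.$$

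Now (3.1) gives $0.29^2<k^{7/5}(1-\rho k)\le\frac5{12}\{7/(12\rho)\}^{7/5}$, and so $\rho<1.85$. ∎

No shape condition is involved here. In particular, each of the 15 test densities, used as a component density, is a win for all large $d$.

## 4. The number of observations needed

Let ${\rm tv}=\frac12\int|\hat f_t-f|\,dx$. For $0<\varepsilon<1$, let $N_t$ be the least $n\ge2d$ for which some admitted non-random bandwidth gives $E\,{\rm tv}\le\varepsilon$. Define

$$B_t(y)=\frac{g''(y)}{g(y)}+2t\{1-y\psi(y)\}+t^2(y^2-1),\qquad J_t=EB_t(Y)^2.\tag{4.1}$$

For $t>0$ and $g_0=\mathcal N(0,1/t)$, the function $B_t$ is Hjort and Glad's bias factor $g_0(g/g_0)''$, divided by $g$ and centred. Also put

$$c_g=e^H/\sqrt{2\pi e},\qquad\Lambda(\tau)=2\Phi(\tfrac14\tau J_t^{1/2})-1\quad(0\le\tau\le\infty),$$

with $\Lambda\equiv0$ if $J_t=0$.

**Proposition 2.** *Fix $g$ as in 2A and $t\ge0$. Let $d\to\infty$ with $n\ge2d$ and with admitted bandwidths such that $h^2\sqrt d\to\tau\in[0,\infty]$.*

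*(i) If $\limsup hn^{1/d}<c_g$, then $E\,{\rm tv}\to1$.*

*(ii) If $\liminf hn^{1/d}>c_g$ and $\tau<\infty$, then $E\,{\rm tv}\to\Lambda(\tau)$.*

*(iii) In all cases $\liminf E\,{\rm tv}\ge\Lambda(\tau)$.*

*Consequently, with $z=\Phi^{-1}(\frac12+\frac12\varepsilon)$,*

$$\lim_{d\to\infty}\frac{N_t^{1/d}}{d^{1/4}}=\frac{c_g\,J_t^{1/4}}{2\sqrt z}.\tag{4.2}$$

*All of this also holds for the fourth moment start (2.2), with $t^*$ in place of $t$ in the limits.*

*Proof.* We compare $\hat f_t$ with an idealised version. Let $W(x)=\exp\{\lambda\min(|x|^2,d+\sqrt{d\log d})\}$ and $\omega=W/EW(Z_1)$, and put

$$f^*(x)=\frac1n\sum_{i=1}^n\omega(Z_i)\,\phi_s(x-aZ_i),\qquad q=Ef^*,\tag{4.3}$$

where $\phi_s$ is the $\mathcal N(0,s^2I)$ density. Thus $q$ is the density of $X=aZ+s\xi$, where $Z$ has density $\omega f$ and $\xi$ is an independent standard normal vector.

The Appendix proves two facts for admitted bandwidths with $h\to0$.

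- **Lemma A.1.** We have $\omega\le L$ for a constant $L=d^{o(1)}$, and $\liminf\frac12\|q-f\|_1\ge\Lambda(\tau)$. If $\tau<\infty$, then $\frac12\|q-f\|_1\to\Lambda(\tau)$ and $q$ is contiguous to $f$.
- **Lemma A.2.** If also $\liminf hn^{1/d}>0$, then $E\|\hat f_t-f^*\|_1\to0$.

*Part (i).* Around the centre $c_i$ of each component of (2.1), take the ellipsoid $(x-c_i)'\hat\Sigma^{-1}(x-c_i)\le(1+\delta)dh^2$. Since $s\le h$, the union $U$ has $\hat f_t$-mass at least $P\{\chi^2_d\le(1+\delta)d\}$, which tends to 1.

With probability tending to 1, $\det\hat\Sigma\le(\operatorname{tr}\hat\Sigma/d)^d\le(1+\delta)^d$. For small $\delta$ the volume of $U$ is then at most

$$n\{2\pi e(1+\delta)^2h^2\}^{d/2}\le e^{d(H-2\delta)}.$$

By the law of large numbers, $f\le e^{-d(H-\delta)}$ outside a set whose $f$-probability tends to 0. Hence $\int_Uf\to0$ in probability, which proves (i).

*Part (ii).* Here $h\to0$, so by the lemmas it suffices to show $E\|f^*-q\|_1\to0$. Choose $\delta>0$ with $\liminf hn^{1/d}>c_ge^{2\delta}$, and put $\gamma=ne^{-\delta d}$. Split $f^*=f_1+f_2$, where $f_1(x)$ keeps those terms of (4.3) for which $\phi_s(x-aZ_i)\le\gamma f(x)$. Then $\operatorname{Var}f_1(x)\le L\gamma f(x)q(x)/n$. Since $\int\sqrt{fq}\le1$,

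$$E\|f^*-q\|_1\le(Le^{-\delta d})^{1/2}+2P\{\phi_s(s\xi)>\gamma f(X)\}.$$

Contiguity gives $d^{-1}\log f(X)\to-H$ in probability. Therefore

$$d^{-1}\log\{\phi_s(s\xi)/f(X)\}=\log(c_g/h)+o_p(1),$$

whereas $d^{-1}\log\gamma\ge\log(c_g/h)+\delta$ for large $d$. Both terms of the bound tend to 0.

*Part (iii).* By (i), and by passing to subsequences, we may assume that $\liminf hn^{1/d}>0$, and that $h$ either tends to 0 or stays away from 0. In the first case the lemmas apply, and Jensen's inequality gives $E\|f^*-f\|_1\ge\|q-f\|_1$.

The second case can only occur for $t=0$. A draw from $\hat f_0$ is then $Z_i+h\hat\Sigma^{1/2}\xi$, with $i$ chosen at random. We have $\operatorname{tr}\hat\Sigma=d+O_p(1)$ and $E\operatorname{tr}\hat\Sigma^2\le d+E|Z_1|^4/n=O(d)$. Hence the squared length of the draw is $d(1+h^2)\{1+o_p(1)\}$. The ball $|x|^2\le d(1+\frac12h^2)$ thus has expected $\hat f_0$-mass tending to 0 and $f$-mass tending to 1. So $E\,{\rm tv}\to1$.

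*Formula (4.2).* We have $\Lambda(\tau)\le\varepsilon$ exactly when $\tau J_t^{1/2}\le4z$, and

$$n^{1/d}/d^{1/4}=hn^{1/d}/(h^2\sqrt d)^{1/2}.$$

Along any subsequence with $E\,{\rm tv}\le\varepsilon$, part (i) bounds the numerator on the right from below, and part (iii) bounds the denominator from above. This gives the lower bound. Part (ii), applied for each $\tau>0$ with $\tau J_t^{1/2}<4z$, gives the upper bound. ∎

The entropy and the accuracy cancel from the relative efficiency:

$$\lim_{d\to\infty}(N_0/N_t)^{1/d}=(J_0/J_t)^{1/4}.\tag{4.4}$$

The limit is infinite when $J_t=0$, as for normal data with $t=1$.

## 5. Comparison with the traditional kernel estimator

**5A. An identity and its consequences.** Put $w(y)=1+y\psi(y)$. Let $\mathcal U$ be the class of densities in 2A with $w\ge0$. The condition says that $g(y)/|y|$ decreases as one moves away from the mean, on either side.

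**Proposition 3.** *For $g$ as in 2A and $t\ge0$,*

$$J_0-J_t=2t\,E\bigl[w(Y)\{\psi(Y)-tY\}^2\bigr]+t^2(4-vt^2).\tag{5.1}$$

*The class $\mathcal U$ contains every symmetric unimodal and every log-concave density satisfying 2A. Moreover:*

*(a) For $g\in\mathcal U$ we have $J_{t^*}\le J_0-4/v$, with equality only for the normal.*

*(b) For $g\in\mathcal U$ with $\beta\le5$ we have $J_1<J_0$.*

*(c) For each $\beta>5$ there is a mixture of two centred normals, with kurtosis $\beta$, for which $J_1>J_0$.*

*Proof.* We use $E[\psi u]=Eu'$, which holds whenever $u$, $u'$ and $\psi u$ have finite means. By 2A this covers all polynomials $u$ of degree at most three in $(Y,\psi)$. It gives

$$E[Y\psi]=1,\quad E[Y^3\psi]=3,\quad E[Y\psi^3]=E\psi^2+2E[Y\psi\psi'].$$

For $A=g''/g=\psi^2-\psi'$ one likewise finds

$$EA=0,\qquad E[AY^2]=2,\qquad E[AY\psi]=\tfrac12E[w\psi^2].$$

Write $B_t=A+C$, where $C=2t(1-Y\psi)+t^2(Y^2-1)$. Then

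$$-2E[AC]=2tE[w\psi^2]-4t^2,\qquad EC^2=4t^2\{E[Y^2\psi^2]-1\}-8t^3+vt^4,$$

and so

$$J_0-J_t=2tE[w\psi^2]-4t^2E[Y^2\psi^2]+8t^3-vt^4.\tag{5.2}$$

Since $E[wY\psi]=1+E[Y^2\psi^2]$ and $E[wY^2]=4$, this is (5.1).

A symmetric unimodal density has $y\psi(y)\ge0$, so it lies in $\mathcal U$. For log-concave $g$ the inequality $w\ge0$ follows from Fradelizi's (1997) bound $\max g\le e\,g(0)$, but a direct proof is short. By reflection it suffices to consider a point $y_0<0$ with $b=\psi(y_0)>0$. The function $e^{by}g(y)$ is nonincreasing on $[y_0,\infty)$, so $yg(y)\le g(0)ye^{-by}$ there. Since the mean is zero,

$$0<\int_{y_0}^\infty yg(y)\,dy\le g(0)\,e^{-by_0}(1+by_0)/b^2 .$$

Thus $w(y_0)>0$.

For $g\in\mathcal U$ and $t>0$ the first term of (5.1) is nonnegative. If it vanishes, then $\psi(y)=ty$ wherever $w>0$. The set where $w>0$ is open, contains 0 and carries $w\ge1$, so it is the whole line and $g$ is normal. The second term is largest at $t=t^*$, where it equals $4/v$. At $t=1$ it equals $5-\beta$. This proves (a) and (b).

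For (c), let $Y$ given $V$ be $\mathcal N(0,V)$. Let $V=1+k$ with probability $p=b/(k+b)$ and $V=1-b$ otherwise, where $kb=(\beta-3)/3$. Then $Y$ has variance 1 and kurtosis $\beta$. Let $k\to\infty$. Cauchy–Schwarz, applied to the mixture, gives $J_0\le2EV^{-2}\to2$.

For $u=(|Y|-k^{1/4})_+^2$, integration by parts gives

$$E[B_1u]=E[u''-2Yu'+(Y^2-1)u].$$

Since $3pk^2\to\beta-3$, both this and $Eu^2$ tend to $\beta-3$. Hence $J_1\ge(E[B_1u])^2/Eu^2\to\beta-3>2$. ∎

Together, (4.4) and (a) give a bound of the Chernoff–Savage type. *For every $g\in\mathcal U$, whatever its kurtosis, the kernel estimator needs exponentially more observations than the fourth moment start:*

$$\lim_{d\to\infty}(N_0/N_{\hat t})^{1/d}\ge\{1-4/(vJ_0)\}^{-1/4}>1 .$$

On $\mathcal U$, part (a) also sharpens the Cramér–Rao type inequality $J_0\ge4/v$; compare Bobkov (2024, Proposition 6.2).

**5B. Examples.** For the standardised logistic, Gumbel and $t_5$ densities, the triple $(J_0,\,E[w\psi^2],\,E[Y^2\psi^2])$ equals

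$$\Bigl(\frac{\pi^4}{45},\frac{\pi^2}3,\frac43+\frac{\pi^2}9\Bigr),\qquad\Bigl(\frac{5\pi^4}{36},\pi^2,2+\frac{\pi^2}6\Bigr),\qquad\Bigl(\frac{35}{12},\frac72,\frac94\Bigr)$$

respectively. Formula (5.2) then gives the following table. The last two columns show the limit (4.4), the factor saved per dimension.

| $g$ | $\beta$ | $J_0$ | $J_1$ | $J_{t^*}$ | maximum likelihood start | fourth moment start |
|---|---|---|---|---|---|---|
| logistic | 4.2 | 2.165 | 0.505 | 0.335 | 1.44 | 1.59 |
| Gumbel | 5.4 | 13.53 | 4.77 | 5.31 | 1.30 | 1.26 |
| $t_5$ | 9 | 2.917 | 4.917 | 1.167 | 0.88 | 1.26 |

For $t_5$ the maximum likelihood start loses in total variation, although by Proposition 1 it wins in approximate mise. The two criteria weight the bias differently, one by $f$ and the other by $f^2$.

## 6. Supplementing remarks

**6A. Dependent components.** Independence cannot be dropped from Proposition 1, even for log-concave densities. Let $f\propto e^{-y}$, with $y=(|x|/r)^d$ and $r^2=d/\Gamma(1+2/d)$, so that the covariance matrix is the identity. For fixed $y$, the bias factors $\nabla^2f$ and $f_0\nabla^2(f/f_0)$, divided by $d\cdot f$, tend to $y^2-2y$ and $y^2-4y+2$. Under the density proportional to $f^2$, the variable $y$ is exponential with mean $\frac12$. The mean squares of the two polynomials are $\frac12$ and $\frac32$, and dominated convergence gives $R_{\rm new}/R_{\rm trad}\to3$.

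**6B. The shape condition.** Formula (5.2) can be written

$$J_0-J_t=2tE[w\psi^2]-4t^2-t^2\operatorname{Var}(2Y\psi-tY^2).$$

The standardised version of the bimodal density proportional to $y^4e^{-|y|}$ has $E[w\psi^2]=0$. Its zero at the origin does not disturb the integrations by parts, so $J_t>J_0$ for every $t>0$. The inequality in (a) therefore needs some condition on the shape.

**6C. What is not shown.** By (4.2), the required sample size remains $d^{d/4}$ up to exponential factors whenever $J_t>0$. The results are limits in $d$ at the best bandwidth, and they give no guarantee in a particular dimension. The bandwidth restriction handicaps only the normal start, so the wins do not depend on it; the losses are proved only within the admitted range. We have not decided whether $J_1<J_0$ holds for every log-concave $g$ with kurtosis above 5.

## Appendix: The mean of the estimator and the effect of estimated parameters

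**Proof of Lemma A.1.** If $t=0$ then $\omega=1$, and Step 1 is not needed.

*Step 1: reduction to a product density.* For admitted bandwidths, $\lambda\sqrt d\le\frac12t^2(\log d)^{1/4}$. By the central limit theorem, $EW\ge e^{\lambda d}P(|Z_1|^2\ge d)\ge\frac13e^{\lambda d}$ for large $d$. Hence

$$\omega\le L=3\exp\{\tfrac12t^2(\log d)^{3/4}\}=d^{o(1)}.$$

Let $\chi$ be smooth and nondecreasing, with $\chi(u)=u$ for $u\le1$ and $\chi$ constant for $u\ge2$. Put $W'(x)=\prod_j\exp\chi(\lambda x_j^2)$, and let $g_\lambda$ be the density proportional to $g(y)\exp\chi(\lambda y^2)$. Define

$$F_1=\{\max_j\lambda x_j^2>1\},\qquad F_2=\{|x|^2>d+\sqrt{d\log d}\}.$$

Outside $F_1$ we have $W\le W'$, with equality outside $F_1\cup F_2$. So

$$E|W-W'|\le E[W;F_1]+E[W';F_1\cup F_2].$$

Under both $g^{\otimes d}$ and $g_\lambda^{\otimes d}$, the probability of $F_1$ is $O(d\lambda^{2+\eta/2})\le d^{-\eta/4+o(1)}$. Under $g_\lambda^{\otimes d}$, the variable $|x|^2-d$ has mean $O(\lambda d)=o(\sqrt{d\log d})$ and variance $O(d)$, so the probability of $F_2$ tends to 0. Using $\omega\le L$ for the first term, we get $E|W-W'|=o(EW+EW')$.

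It follows that $\|\omega f-g_\lambda^{\otimes d}\|_1\to0$. Therefore $\|q-q_h^{\otimes d}\|_1\to0$, where $q_h=p_h*\phi_s$ and $p_h(y)=a^{-1}g_\lambda(y/a)$.

*Step 2: expansion of $q_h$.* We show that, in $L_2$ as $h\to0$,

$$\sqrt{q_h}=\sqrt g\,(1+\tfrac14h^2B_t)+o(h^2).\tag{A.1}$$

Dominated convergence gives $\sqrt{g_\lambda}=\sqrt g\,\{1+\frac12\lambda(y^2-1)\}+o(\lambda)$. The dilations $u(y)\mapsto a^{-1/2}u(y/a)$ are unitary and strongly continuous in $a$. Applied to $\sqrt g$, they have derivative $\frac12(y\psi-1)\sqrt g\in L_2$ at $a=1$. Since $1-a=th^2+O(h^4)$ and $\lambda=\frac12t^2h^2+O(h^4)$,

$$\sqrt{p_h}=\sqrt g\,\bigl[1+\tfrac14h^2\{2t(1-y\psi)+t^2(y^2-1)\}\bigr]+o(h^2).\tag{A.2}$$

The ratio $g_\lambda/g$ is bounded away from 0 and $\infty$, uniformly in $\lambda$, and tends to 1 pointwise. Its first two derivatives tend to 0 uniformly. Hence $p_h''/\sqrt{p_h}\to g''/\sqrt g$ in $L_2$, and therefore $p_h\to g$ and $p_h''\to g''$ in $L_1$.

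By the heat equation,

$$\sqrt{q_h}-\sqrt{p_h}=\frac14\int_0^{s^2}\frac{p_h''*\phi_{\sqrt u}}{(p_h*\phi_{\sqrt u})^{1/2}}\,du .$$

Cauchy–Schwarz bounds the $L_2$ norm of the integrand by $\|p_h''/\sqrt{p_h}\|_2$, which tends to $\|g''/\sqrt g\|_2$. Every sequence with $h\to0$ and $u\le s^2$ has a subsequence along which the integrand tends to $g''/\sqrt g$ almost everywhere. With the norm bound, this gives convergence in $L_2$, uniformly in $u\le s^2$. The right side is thus $\frac14h^2g''/\sqrt g+o(h^2)$, and adding (A.2) proves (A.1).

*Step 3: the limit.* Expansion (A.1) is differentiability in quadratic mean, with parameter $\frac12h^2$ and score $B_t$. For $\tau<\infty$ this implies local asymptotic normality (van der Vaart, 1998, Theorem 7.2 and Lemma 25.14). That is, under $f$,

$$\log(q_h^{\otimes d}/f)\to\mathcal N(-\tfrac12\sigma^2,\sigma^2)\quad\text{in distribution},\qquad\sigma=\tfrac12\tau J_t^{1/2}.$$

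Contiguity follows from Le Cam's first lemma. The total variation distance is $E_f(1-q_h^{\otimes d}/f)_+$, which tends to $2\Phi(\frac12\sigma)-1=\Lambda(\tau)$.

If $\tau=\infty$ and $J_t>0$, the Hellinger affinity is $\{1-\frac1{32}h^4J_t+o(h^4)\}^d\to0$, and the distance tends to 1. ∎

**Proof of Lemma A.2.** Call a quantity *negligible* if it is $o_p((h/d)^k)$ for every $k$. We have $n\ge(c/h)^d$ for some $c>0$, and $h\to0$. So every negative power of $n$ is negligible.

Both $|\hat\mu|$ and the Frobenius norm of $\hat\Sigma-I$ are $O_p(d/\sqrt n)$. Hence

$$\bigl|r_i-|Z_i|\bigr|\le e_n(1+|Z_i|)\quad\text{for all }i,\tag{A.3}$$

with $e_n$ negligible.

For the fourth moment start we use the inequality of von Bahr & Esseen (1965). It states that $E|\sum U_i|^p\le2\sum E|U_i|^p$ for independent centred variables and $1\le p\le2$. With $p=1+\eta/4$ it gives

$$n^{-1}\sum_i(|Z_i|^2-d)^2=dv+O_p(d^2n^{-\eta/(4+\eta)}).$$

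Together with (A.3), this shows that $\hat t-t^*$ is negligible. So are the resulting errors in $a$, $s$ and $\lambda$.

Let $\bar\omega=n^{-1}\sum_i\omega(Z_i)$. Then $E\|f^*/\bar\omega-f^*\|_1=E|\bar\omega-1|\le(L/n)^{1/2}\to0$. It remains to compare the two normal mixtures $\hat f_t$ and $f^*/\bar\omega$.

By (A.3) and the cap, $\max_i|\log W_i-\log W(Z_i)|$ is negligible. The mixing proportions therefore agree up to a uniform factor $1+o_p(1)$. The components with $|Z_i|>d$ carry total proportion $O_p(L/d)$, which tends to 0. For all other components, the two means and the two covariance matrices differ by uniformly negligible amounts, while $s/h\to1$. Their Kullback–Leibler distances, and hence their $L_1$ distances, tend to 0 uniformly.

Thus $\|\hat f_t-f^*/\bar\omega\|_1\to0$ in probability. It is bounded by 2, so it also tends to 0 in mean. ∎
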